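\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\unif}{{\sf Unif}}
\newcommand{\nm}{{\sf N}}
\newcommand{\E}{{\sf E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ESS}{\mathrm{ESS}}

\title{A golden ratio threshold for the worst-case cost\\ of the PRticle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PRticle filter approximates the predictive recursion (PR) estimate of a mixing distribution by reweighting $T$ draws from the initial guess. For a fixed data set of size $n$, it is known to converge as $T\to\infty$. We determine how large $T$ must be in the worst case over kernels, initial guesses and ordered data sets for which the PR estimate has bounded $\chi^2$-divergence from the initial guess. Ordinary importance sampling needs only a bounded number of particles under this restriction. For PR with the usual power-law weights, the answer is $T=\varphi^{2n+o(n)}$, where $\varphi$ is the golden ratio, and no algorithm based on pointwise evaluation of the kernel achieves a smaller base. With weights $1/(i+1)$ and $\varphi^{2\alpha n}$ particles, $0<\alpha<1$, the worst-case error in a probability tends to exactly $1-\alpha$. For the same weights we construct data on which exponentially many particles give an error near 1, although the effective sample size is near $T$ at every step. Versions of the examples are given for an eight-dimensional normal kernel and, with $e^{o(n/\log n)}$ particles, for a reordered sample from a correctly specified model that depends on $n$.

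\smallskip
\emph{Keywords and phrases:} effective sample size; importance sampling; lower bound; mixture model; predictive recursion.
\end{abstract}

\section{Introduction}
\label{S:intro}

Consider observations $X_1,\ldots,X_n$ modeled by a mixture density
\[ m_P(x)=\int_\UU k(x\mid u)\,P(du),\quad x\in\XX, \]
in which the kernel $k$ is given and the mixing distribution $P$ is to be estimated. {\em Predictive recursion} (PR), due to \citet{nqz1998} and \citet{newton2002}, turns an initial guess $P_0$ into an estimate $P_n$ in one pass through the data. Its consistency is studied by \citet{tmg2009} and \citet{mt2009}. Every step of PR involves an integral over $\UU$. To reach dimensions in which quadrature is impractical, \citet{dm2022} replace all of these integrals by weighted averages over a single set of $T$ particles drawn from $P_0$. They call the result the {\em PRticle filter}.

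Their Theorem~1 says that, for any fixed data set satisfying an integrability condition, the filter converges to the PR estimate as $T\to\infty$. No rate is given. They remark that a direct extension of the proof to growing $n$ would call for exponentially many particles, and they suspect that this is wasteful. In practice they judge accuracy by the effective sample size, so that the main threat is {\em attrition}, the concentration of weight on few particles. Our aim is to find out how far the fixed-data theorem can be improved when $P_n$ is close enough to $P_0$ that the particles are able to represent it.

The related literature does not answer this question. For ordinary importance sampling, a bounded $\chi^2$-divergence between target and proposal makes a bounded number of particles sufficient \citep{agapiou2017}. The effective sample size is known to be an imperfect diagnostic \citep{cd2018,emr2022}, notably when the sample misses a region that matters, but in our examples the particles cover every relevant region accurately. \citet{flores2026} relates PR to a Fisher--Rao gradient flow, and \citet{llm2026} prove convergence of weighted particle approximations to such flows on a fixed time interval, without a rate. Closest in spirit is \citet{vssk2026}, who show that mirror descent can amplify an initial perturbation by a factor exponential in the sum of its step sizes. For PR with weights $1/(i+1)$, that sum is about $\log n$, so amplification on this scale would be only polynomial in $n$.

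We find that PR can amplify errors exponentially in $n$ itself, and that the best possible base is the golden ratio $\varphi=(1+\sqrt5)/2$. After some background in Section~\ref{S:background}, we give in Section~\ref{S:main} a finite-sample bound, valid for every kernel, in which the particle count scales as $\varphi^{2n}$ (Theorem~\ref{thm:upper}). For power-law weights, Theorem~\ref{thm:lower} supplies a matching example, and together they identify the limiting worst-case error (Corollary~\ref{cor:exact}). Theorem~\ref{thm:ess} shows that, for weights $1/(i+1)$, monitoring the effective sample size throughout the run need not reveal the failure. Theorem~\ref{thm:query} extends the lower bound to every algorithm that learns the kernel by evaluating it. Section~\ref{S:examples} transfers the construction to a normal location mixture and to a reordered sample from a correctly specified model.

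All of the lower bounds use a chosen ordering of the data and likelihood functions that vary with $n$. They do not contradict the expectation of \citet{dm2022} that few particles suffice for consistency with iid data from one fixed model. We return to this in Section~\ref{S:discuss}. The proofs are in Appendix~\ref{proofs}.

\section{Background}
\label{S:background}

\subsection{Predictive recursion}

Write $k_i(u)=k(X_i\mid u)$ for the $i$th likelihood and $P(f)=\int f\,dP$. Given weights $w_i\in(0,1)$, PR produces $P_i(du)=\Delta_i(u)\,P_0(du)$, where $\Delta_0\equiv1$ and
\begin{equation}
\label{eq:pr}
\Delta_i=\Delta_{i-1}\Bigl\{1-w_i+w_i\frac{k_i}{P_{i-1}(k_i)}\Bigr\},\quad i=1,\ldots,n.
\end{equation}
By a {\em problem} we mean a kernel, an initial guess and an ordered data set for which $0<P_{i-1}(k_i)<\infty$ for all $i$. The usual weights are
\begin{equation}
\label{eq:weights}
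w_i=(i+1)^{-\gamma},\quad \gamma\in(1/2,1],
\end{equation}
and the simulations of \citet{dm2022} use $\gamma=1$.

Multiplying $k_i$ by a constant does not change \eqref{eq:pr}. So any countable family $f_1,f_2,\ldots$ of bounded, non-negative, non-zero functions can serve as the likelihoods of a single bounded kernel on $\XX=\{0,1,\ldots\}$. Indeed, take
\begin{equation}
\label{eq:kernel}
k(x\mid u)=2^{-x}f_x(u)/\sup f_x,\quad x\geq1,
\end{equation}
and give the remaining probability to $x=0$. We will therefore describe examples by listing their likelihoods.

\subsection{Importance sampling and filtering}

Let $\hat P_0$ be the empirical distribution of $T$ independent draws from $P_0$. The PRticle filter sets $\hat\Delta_0\equiv1$ and
\[ \hat\Delta_i=\hat\Delta_{i-1}\Bigl\{1-w_i+w_i\frac{k_i}{\hat P_{i-1}(k_i)}\Bigr\},\qquad \hat P_i(du)=\hat\Delta_i(u)\,\hat P_0(du). \]
In other words, it is PR started from $\hat P_0$. We agree that a step with $\hat P_{i-1}(k_i)=0$ is skipped. Our subscript on $\hat\Delta$ counts the observations used, so it is one less than in \citet{dm2022}. If $P_0$ has density $p_0$, their theorem concerns the $L_1$ distance between $\hat p_n=\hat\Delta_np_0$ and $p_n=\Delta_np_0$.

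Define
\[ \rho_i=P_0(\Delta_i^2)=1+\chi^2(P_i\,\|\,P_0),\qquad \hat\rho_i=\hat P_0(\hat\Delta_i^2). \]
The effective sample size of \citet{kong1992} at step $i$ is $\ESS_i=T/\hat\rho_i$. If $\Delta_n$ were known up to a constant, as it is for a Bayesian posterior, then self-normalized importance sampling would estimate any $P_n(A)$ with mean squared error at most $4\rho_n/T$ \citep[][Theorem~2.1]{agapiou2017}. The filter differs in that each estimated normalizing constant enters all the later ones. Holding $\rho_n$ bounded isolates the cost of this feedback.

\section{Limits of the PRticle filter approximation}
\label{S:main}

\subsection{Convergence}

We begin with a bound on how fast the feedback can act. Throughout this section the data are fixed, and probabilities refer to the particles. Let
\[ \nu_n=\min_{1\leq j\leq n}\,w_j\prod_{l=j+1}^n(1-w_l). \]
Under \eqref{eq:weights} we have $\nu_n=e^{-o(n)}$, and $\nu_n=1/(n+1)$ when $\gamma=1$.

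\begin{thm}
\label{thm:upper}
For any weights, any problem with $\rho_n<\infty$, any $i\leq n$ and any $\eps\in(0,1]$,
\[ \Pr\Bigl\{\sup_{u\in\UU}\Bigl|\log\frac{\hat\Delta_i(u)}{\Delta_i(u)}\Bigr|>\eps\Bigr\}\leq\frac{11\,\rho_n\,\varphi^{2i}}{\nu_n^2\,\eps^2\,T}. \]
\end{thm}

\begin{proof}
See Appendix~\ref{A:upper}.
\end{proof}

For $i=n$, outside the event displayed we have $\int|\hat p_n-p_n|\leq e^\eps-1$. So, when $\gamma=1$, order $\rho_nn^2\varphi^{2n}$ particles give any fixed accuracy in $L_1$.

The golden ratio appears because an error in a normalizing constant moves all the log-weights in the same direction, and moves none of them by more than the error itself. To first order, the errors then solve a unit triangular linear system with coefficients in $[0,1]$. Fibonacci growth is known to be extremal for inverses of zero--one triangular matrices; see \citet{fb2015} and the references there. The proof of Theorem~\ref{thm:upper} is a nonlinear version of that bound, and the alternating pattern used next is suggested by the matrix problem.

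\subsection{A matching lower bound}

For weights \eqref{eq:weights} and $\alpha\in(0,1)$, put
\[ \psi(\alpha)=\begin{cases}1-\alpha&\text{if $\gamma=1$},\\ 1&\text{if $\gamma<1$}.\end{cases} \]

\begin{thm}
\label{thm:lower}
Take weights \eqref{eq:weights}, $P_0=\unif(0,1)$ and $\alpha,\beta,\eps\in(0,1)$. There exist a bounded kernel, an interval $S$ and, for each large $n$, a data set of size $n$ with $1/\rho_n\geq1-\beta-\eps$, such that the following holds. If $n^2\leq T\leq\varphi^{2\alpha n}$ then, with probability tending to~1,
\[ \hat P_n(S)-P_n(S)\geq\psi(\alpha)-\eps,\quad \int|\hat p_n-p_n|\geq2\{\psi(\alpha)-\eps\},\quad \ESS_n\geq(\beta-\eps)T. \]
\end{thm}

\begin{proof}
See Appendices~\ref{A:construction} and~\ref{A:lower}.
\end{proof}

With $\beta$ and $\eps$ small, $P_n$ is so close to $P_0$ that the unweighted particles would have been a good approximation. With $\beta$ near~1, the filter reports a nearly perfect effective sample size.

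The idea of the example is as follows. Observation $i$ deposits nearly all of its mass in a small cell $C_i$. If the filter overstates the previous mass of that cell by a factor $e^{\ell_i}$, then it overstates the normalizing constant by about the same factor. We let the same observation multiply the masses of $C_{i+1},C_{i+3},\ldots$, which are still tiny, by a large constant. The filter gets these multipliers wrong by a factor of about $e^{-\ell_i}$. This leads to
\[ \ell_i\approx-\ell_{i-1}-\ell_{i-3}-\ell_{i-5}-\cdots, \]
whose solutions grow like $(-\varphi)^i$. The proof follows this growth until it saturates, and then turns it into a large error in $\hat P_n$ whose direction does not depend on the sign of the initial Monte Carlo error.

The two theorems determine the worst-case error. Let
\[ \mathcal E_n(T,\rho)=\sup\E|\hat P_n(A)-P_n(A)|, \]
where the supremum is over all problems of size $n$ with $\rho_n\leq\rho$ and all measurable sets $A$.

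\begin{cor}
\label{cor:exact}
For weights \eqref{eq:weights} and every fixed $\rho>1$,
\[ \lim_{n\to\infty}\mathcal E_n\bigl(\lfloor\varphi^{2\alpha n}\rfloor,\rho\bigr)=\begin{cases}\psi(\alpha)&\text{if $0<\alpha<1$},\\ 0&\text{if $\alpha>1$}.\end{cases} \]
\end{cor}

\begin{proof}
See Appendix~\ref{A:lower}.
\end{proof}

\subsection{Failure without attrition}

Theorem~\ref{thm:lower} controls only the final effective sample size. A careful user might track it at every step, and resample or restart when it drops. At the price of a smaller exponent, such a rule can be kept from ever triggering.

\begin{thm}
\label{thm:ess}
Take $w_i=1/(i+1)$, $P_0=\unif(0,1)$ and $\eps\in(0,1)$. There exist $c>0$, $\rho<\infty$, a bounded kernel, an interval $R$ and, for each large $n$, a data set of size $n$ with $\max_{i\leq n}\rho_i\leq\rho$, such that the following holds. If $n^2\leq T\leq e^{cn}$ then, with probability tending to~1,
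\[ \min_{i\leq n}\ESS_i\geq(1-\eps)T\quad\text{and}\quad P_n(R)-\hat P_n(R)\geq1-\eps. \]
\end{thm}

\begin{proof}
See Appendix~\ref{A:ess}.
\end{proof}

The interval $R$ does not depend on $n$, so it contains a fixed proportion of the particles. The error comes from the weights they receive.

\subsection{Other algorithms}

One might hope to avoid the exponential cost by moving the particles, adapting the proposal or using quadrature. Say that an algorithm {\em uses $T$ points} if it knows $P_0$ and the weights, and learns about the likelihoods only by evaluating $(k_1(u),\ldots,k_n(u))$ at no more than $T$ points $u$. The points may be chosen adaptively and at random.

\begin{thm}
\label{thm:query}
Take weights \eqref{eq:weights}, $P_0=\unif(0,1)$ and $\alpha,\eps\in(0,1)$. There is an interval $S$ with the following property for all large $n$. For every algorithm that uses $\varphi^{2\alpha n}$ points, there is a problem with $\rho_n\leq3$ on which its estimate of $P_n(S)$ has error at least $\{\psi(\alpha)-\eps\}/2$ with probability at least $1/2-\eps$.
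\end{thm}

\begin{proof}
See Appendix~\ref{A:query}.
\end{proof}

The cost therefore belongs to the PR estimator itself. By Corollary~\ref{cor:exact}, the PRticle filter attains the best worst-case exponent among these algorithms.

\section{Further examples}
\label{S:examples}

\subsection{Normal location mixtures}

The likelihoods used above are step functions. They can be imitated by a normal kernel in a dimension that does not grow with $n$, provided that the initial guess and the data may be chosen freely.

\begin{thm}
\label{thm:normal}
Theorems~\ref{thm:lower} and~\ref{thm:ess} remain true with $k(x\mid u)=\nm_8(x\mid u,I_8)$, if $P_0$ is replaced by a suitable finite mixture of uniform distributions on balls, depending on $n$, and the intervals $S$ and $R$ are replaced by balls from this mixture.
\end{thm}

\begin{proof}
See Appendix~\ref{A:normal}.
\end{proof}

In particular, Corollary~\ref{cor:exact} is unchanged if the supremum is restricted to this one kernel.

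\subsection{Reordered samples}

The data sets considered so far need not resemble samples from the model. The next result concerns a genuine sample, of which only the order is chosen. Here PR is close to the truth and the filter is far from it.

\begin{thm}
\label{thm:reorder}
Take $w_i=1/(i+1)$, $P_0=\unif(0,1)$ and $\eps\in(0,1)$, and let $T=T_n\geq n^2$ satisfy $\log T=o(n/\log n)$. There exist an interval $R$ and, for each large $n$, a kernel, a mixing distribution $P^\star$ and a rule for ordering the data, such that the following holds. If an iid sample of size $n$ from $m_{P^\star}$ is ordered by this rule, and the particles are drawn independently of it, then with probability tending to~1,
\[ \sup_A|P_n(A)-P^\star(A)|\leq\eps,\quad P^\star(R)-\hat P_n(R)\geq1-\eps,\quad \ESS_n\geq(1-\eps)T. \]
\end{thm}

\begin{proof}
See Appendix~\ref{A:reorder}.
\end{proof}

\section{Conclusion}
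\label{S:discuss}

The fixed-data convergence theorem for the PRticle filter has a quantitative form. For power-law weights and bounded $\rho_n$, the number of particles it requires is $\varphi^{2n+o(n)}$, and this cannot be reduced by a better analysis or by another algorithm based on kernel evaluations. A guarantee with polynomially many particles must therefore use further information about the kernel, the initial guess or the data. A large effective sample size is not enough.

Our examples tune the likelihoods so that exact PR follows an unstable path, and they depend on the order of the observations. Two questions remain open. The first is whether a uniformly random permutation of the data makes polynomially many particles sufficient for every kernel, given suitable control of $\rho_n$. A positive answer would give a computational reason for the common practice of permuting the data. The second is whether exponential amplification can occur for a normal kernel in one or two dimensions with a uniform initial guess.

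\appendix

\section{Proofs}
\label{proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{A:upper}

Let $g_j=k_j\Delta_{j-1}/P_{j-1}(k_j)$, so that $P_0(g_j)=1$ and $\Delta_j=(1-w_j)\Delta_{j-1}+w_jg_j$. Then $\Delta_n\geq\nu_n\sum_jg_j$, and hence $\sum_jP_0(g_j^2)\leq\rho_n/\nu_n^2$. Put $\zeta=\eps\varphi^{-i-1}$. By Chebyshev's inequality, outside an event of probability at most
\[ \frac{4\rho_n}{\nu_n^2\zeta^2T}\leq\frac{11\rho_n\varphi^{2i}}{\nu_n^2\eps^2T}, \]
we have $|\hat P_0(g_j)-1|\leq\zeta/2$, and so $|\log\hat P_0(g_j)|\leq\zeta$, for all $j\leq n$. Assume this from now on. In particular, no step is skipped.

Define $h_j=\log(\hat\Delta_j/\Delta_j)$, $\ell_j=\log\{\hat P_{j-1}(k_j)/P_{j-1}(k_j)\}$ and $s_j=w_jg_j/\Delta_j\in[0,1]$. The two recursions give
\[ h_j=h_{j-1}+\log(1-s_j+s_je^{-\ell_j}),\qquad e^{\ell_{j+1}}=\hat P_0(g_{j+1}e^{h_j}). \]
Let $a_j^\pm=\zeta+\sum_{l\leq j}\max(\pm\ell_l,0)$. By the first identity, $h_j-h_{j-1}$ lies between $0$ and $-\ell_j$ at every $u$, so
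\[ \zeta-a_j^+\leq h_j\leq a_j^--\zeta. \]
The second identity then gives $-a_j^+\leq\ell_{j+1}\leq a_j^-$. Thus at each step only one of $a^+$ and $a^-$ increases, and it increases by at most the value of the other. The new maximum of the pair is at most the old sum, and the new sum is at most the old sum plus the old maximum. Since $a_0^\pm=\zeta$ and $\varphi^2=\varphi+1>2$, induction gives
\[ \max(a_j^+,a_j^-)\leq\varphi^{j+1}\zeta,\qquad a_j^++a_j^-\leq\varphi^{j+2}\zeta. \]
Therefore $|h_i|\leq\varphi^{i+1}\zeta=\eps$ everywhere. \qed

\subsection{The basic construction}
\label{A:construction}

It is convenient to work with $Q_i=P_i/\prod_{j\leq i}(1-w_j)$ and the corresponding $\hat Q_i$. If the $i$th likelihood is proportional to $f_i$, both sequences obey
\begin{equation}
\label{eq:Q}
Q_i(du)=\Bigl\{1+\frac{b_if_i(u)}{Q_{i-1}(f_i)}\Bigr\}Q_{i-1}(du),
\end{equation}
with $b_i=w_i/\prod_{j\leq i}(1-w_j)$. Step $i$ adds total mass $b_i$, all of it on $\{f_i>0\}$. Under \eqref{eq:weights},
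\[ b_1=\frac1{2^\gamma-1}\geq1,\qquad \frac{b_i}{b_{i-1}}=\frac{i^\gamma}{(i+1)^\gamma-1}\geq1, \]
and $b_i\equiv1$ when $\gamma=1$. We first study $N$ steps of \eqref{eq:Q} for an arbitrary sequence $1\leq b_1\leq\cdots\leq b_N$.

Fix $\lambda\in(1,\varphi)$, $q\in(0,1)$ and an integer $K\geq1$. The sum of $\lambda^{-l}$ over odd $l\geq1$ is $\lambda/(\lambda^2-1)>1$. So there are $L\geq2$ and $\theta\in(1/2,1)$ with
\begin{equation}
\label{eq:theta}
\theta\sum_{l\in\LL}\lambda^{-l}\geq1,\qquad\LL=\{1,3,\ldots,2L-1\}.
\end{equation}
For $M>1$ define
\[ G(t)=\log\frac{1+Me^{-t}}{1+M},\qquad H=\tfrac12\log M,\qquad\theta_M=-G(H)/H. \]
Since $\theta_M\to1$ as $M\to\infty$, we can fix $M\geq\max\{82/q,(2K+2)^2\}$ with $\theta_M>\theta$. The function $G$ is convex, decreasing and 1-Lipschitz, with $G(0)=0$. Hence
\begin{equation}
\label{eq:G}
G(-t)\geq\theta_Mt\quad\text{and}\quad-G(t)\geq\theta_M\min(t,H),\qquad t\geq0.
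\end{equation}
These constants stay fixed as $N\to\infty$. All $o(1)$ and $O(1)$ terms below are uniform in the indices $i$ and $j$.

For each $N$, let $C_1,\ldots,C_N,S$ be disjoint sets and $Q_0$ a finite measure such that $Q_0(C_j)>0$, $\max_jQ_0(C_j)=o(1)$ and $Q_0(S)\leq1$. Define, successively for $i=1,\ldots,N$,
\begin{equation}
\label{eq:f}
f_i=A_i1_{C_i}+M\sum_{l\in\LL:\,i+l\leq N}1_{C_{i+l}}+M^{-1}1\{i>N-2K\}\,1_S,
\end{equation}
where $A_i$ is chosen to make $Q_{i-1}(f_i)=b_i$. Then $Q_i=(1+f_i)Q_{i-1}$. To see that $A_i>0$, note that
\[ Q_{i-1}(C_j)\leq(1+M)^LQ_0(C_j)=o(1)\quad\text{for $j\geq i$}, \]
and that the mass of $S$ never exceeds $(1+1/M)^{2K}\leq2$. So the last two terms of \eqref{eq:f} contribute at most $2/M+o(1)<1/4$ to $Q_{i-1}(f_i)$. No step after the $j$th affects $C_j$, and we conclude that
\begin{equation}
\label{eq:exact}
Q_N(S)\leq2,\qquad Q_N(C_j)\leq b_j+o(1).
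\end{equation}

\begin{lem}
\label{lem:amp}
Let $\hat Q_i$ follow \eqref{eq:Q} with the same $f_i$ and $b_i$, starting from a finite measure with $q\leq\hat Q_0(S)\leq1$ and $\hat Q_0(C_j)=e^{\xi_j}Q_0(C_j)$. Suppose that
\begin{equation}
\label{eq:seed}
\xi_1\to0,\qquad\lambda^N|\xi_1|\to\infty,\qquad\max_{j\geq2}|\xi_j|=o(|\xi_1|).
\end{equation}
Then $\hat Q_N(C_j)\leq b_j+o(1)$, and $\hat Q_N(S)\geq K/2$ for all large $N$.
\end{lem}

\begin{proof}
Put $z_i=\hat Q_{i-1}(f_i)/b_i$ and $\ell_i=\log z_i$, with $\ell_i=0$ for $i\leq0$. Then $\hat Q_i=(1+f_i/z_i)\hat Q_{i-1}$. For $j\geq i$ it follows that $\hat Q_{i-1}(C_j)=e^{h_{ij}}Q_{i-1}(C_j)$, where
\[ h_{ij}=\xi_j+\sum_{l\in\LL:\,j-l<i}G(\ell_{j-l}). \]
Writing $\pi_{ij}=Q_{i-1}(f_i1_{C_j})/b_i$, we obtain the exact recursion
\begin{equation}
\label{eq:z}
z_i=\sum_{j\geq i}\pi_{ij}e^{h_{ij}}+1\{i>N-2K\}\frac{\hat Q_{i-1}(S)}{Mb_i}.
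\end{equation}
Here $3/4\leq\pi_{ii}\leq1$ and $\sum_{j>i}\pi_{ij}=o(1)$. For $i\leq N-2K$ we also have $\sum_{j\geq i}\pi_{ij}=1$.

\smallskip
{\em Step 1: boundedness.} Since $G\geq-\log(1+M)$, \eqref{eq:z} gives $z_i\geq\frac12(1+M)^{-L}$. Thus $G(\ell_i)$ is also bounded above, and $h_{ij}=O(1)$. Only the last $2K$ steps add mass to $S$, so
\begin{equation}
\label{eq:Sbound}
\hat Q_{i-1}(S)\leq1+(2K-1)b_i\leq2Kb_i.
\end{equation}
Hence $\ell_i=O(1)$. Also $\hat Q_{j-1}(C_j)=o(1)$, which proves that $\hat Q_N(C_j)\leq b_j+o(1)$.

\smallskip
{\em Step 2: growth.} For $i\leq N-2K$, \eqref{eq:z} and Step~1 give
\[ |\ell_i-h_{ii}|=\Bigl|\log\Bigl\{1+\sum_{j>i}\pi_{ij}(e^{h_{ij}-h_{ii}}-1)\Bigr\}\Bigr|\leq o(1)\max_{j\geq i}|h_{ij}|. \]
By \eqref{eq:seed}, $\ell_1=\{1+o(1)\}\xi_1$. For $2\leq i\leq N-2K$, using also $|G(t)|\leq|t|$, we get
\begin{equation}
\label{eq:approx}
\Bigl|\ell_i-\sum_{l\in\LL}G(\ell_{i-l})\Bigr|\leq o(1)\Bigl\{|\ell_1|+\max_{1\leq r<2L}|\ell_{i-r}|\Bigr\}.
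\end{equation}
Let $\sigma_i=(-1)^{i-1}\operatorname{sign}(\xi_1)$, $x_i=\sigma_i\ell_i$, $y_i=\min(x_i,H)$ and $\kappa=(2\lambda)^{-2L}$. We claim that, for large $N$ and $1\leq i\leq N-2K$,
\begin{equation}
\label{eq:claim}
x_i\geq\theta\sum_{l\in\LL}y_{i-l}\quad\text{and}\quad y_i\geq\min(\kappa\lambda^ix_1,H).
\end{equation}
This holds for $i=1$, because $0<x_1<H$. Suppose it holds for all indices below some $i\geq2$. For $j<i$ we then have $x_j\geq0$ and $y_j\geq y_{j-1}/2$, and Step~1 gives $x_j\leq O(1)y_j$. Moreover $\kappa x_1\leq y_{i-1}$. So the right side of \eqref{eq:approx} is $o(1)y_{i-1}$. Every $l\in\LL$ is odd, so $\ell_{i-l}=-\sigma_ix_{i-l}$, and \eqref{eq:G} gives $\sigma_iG(\ell_{i-l})\geq\theta_My_{i-l}$. Therefore
\[ x_i\geq\{\theta_M-o(1)\}\sum_{l\in\LL}y_{i-l}, \]
which proves the first inequality in \eqref{eq:claim}. If $i\leq2L$, the second follows from $y_i\geq2^{-2L}x_1$. If $i>2L$, it follows from the first, from \eqref{eq:theta}, and from $y_{i-l}\geq\lambda^{-l}\min(\kappa\lambda^ix_1,H)$.

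Since $\lambda^Nx_1\to\infty$, we conclude that $x_i\geq H$ for $N-2K-4L<i\leq N-2K$.

\smallskip
{\em Step 3: saturation.} Call $i$ {\em low} if $\sigma_i=-1$ and {\em high} otherwise. Step~2 shows that $z_i\leq M^{-1/2}$ for the low indices in $(N-2K-4L,N-2K]$. Two implications follow from \eqref{eq:z} for all $2L<i\leq N$.
\begin{itemize}
\item[(a)] If $z_{i-l}\leq M^{-1/2}$ for all $l\in\LL$, then each $e^{G(\ell_{i-l})}\geq\sqrt M/2$. As $L\geq2$, this gives $z_i\geq M/8$.
\item[(b)] If $z_{i-l}\geq M/8$ for all $l\in\LL$, then each $e^{G(\ell_{i-l})}\leq9/M$. With Step~1 and \eqref{eq:Sbound}, this gives
\[ z_i\leq\frac{82}{M^2}+\frac{\hat Q_{i-1}(S)}{Mb_i}\leq\frac{2K+1}{M}\leq M^{-1/2}. \]
\end{itemize}
Implication (a) applies to the high indices in $(N-2K-2L,N-2K]$. By induction, (b) applies to every low index after $N-2K$, and (a) to every high one. At each of the $K$ low steps after $N-2K$, the mass of $S$ increases by
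\[ \frac{\hat Q_{i-1}(S)}{Mz_i}\geq\frac{\hat Q_{i-1}(S)}{82/M+\hat Q_{i-1}(S)}\geq\frac12, \]
because $82/M\leq q\leq\hat Q_{i-1}(S)$. Thus $\hat Q_N(S)\geq K/2$.
\end{proof}

We now apply this to the filter, with weights \eqref{eq:weights} and $P_0=\unif(0,1)$. Let $N=N_n\to\infty$ with $N\leq n$, and fix $r,\eta\in(0,1)$. Partition $(0,1)$ into intervals $C_1,\ldots,C_N,S,R$ and possibly one more, $B$. We call these intervals {\em cells}. The cells $S$, $R$ and $B$ do not depend on $n$, and
\begin{equation}
\label{eq:cells}
P_0(C_1)=n^{-3/2},\qquad P_0(C_j)=\frac{r-n^{-3/2}}{N-1},\quad j\geq2.
\end{equation}
With $b_i$ now determined by the weights, set
\[ q=P_0(S)/2,\qquad J=\lceil2/\eta\rceil,\qquad K=\lceil2(1+b_1+\cdots+b_J)/\eta\rceil. \]
A {\em block} of observations consists of three stages:
\begin{itemize}
\item[(i)] $J$ observations with likelihood $1_R$;
\item[(ii)] $N$ observations with the likelihoods \eqref{eq:f}, built from $Q_0=P_0$ and $b_{J+1},\ldots,b_{J+N}$;
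\item[(iii)] any number of observations with likelihood $1_{S\cup R}$.
\end{itemize}
The block comes first in the data, except that when $\gamma=1$ it may be preceded by observations with likelihood $1_B$. Those do not affect $Q$ or $\hat Q$ on the other cells.

\begin{lem}
\label{lem:block}
Suppose that $T\geq n^2$ and $\lambda^N/\sqrt T\to\infty$. With probability tending to~1, $\hat P_0(C)/P_0(C)=1+o(1)$ uniformly over cells $C$, and at the end of the block
\[ Q(S)\leq\eta Q(R),\qquad\hat Q(R)\leq\eta\hat Q(S),\qquad\max\{Q(C_j),\hat Q(C_j)\}\leq b_{J+j}+o(1). \]
\end{lem}

\begin{proof}
Let $\xi_j=\log\{\hat P_0(C_j)/P_0(C_j)\}$. Since $TP_0(C_1)\geq\sqrt n$, the central limit theorem for the binomial shows that $n^{-3/4}\sqrt T\,\xi_1$ is asymptotically standard normal. So $n^{2/3}\leq\sqrt T|\xi_1|\leq n^{5/6}$ with probability tending to~1. Every other cell has $P_0(C)\geq r/(2n)$ for large $n$, and Chernoff's bound gives
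\[ \Pr\bigl\{|\hat P_0(C)/P_0(C)-1|>n^{3/5}/\sqrt T\bigr\}\leq2\exp(-rn^{1/5}/6). \]
A union bound yields the first assertion and the hypotheses of Lemma~\ref{lem:amp}.

Stage (i) affects only $R$, and leaves $Q(R)\geq J$ and $\hat Q(R)\leq1+b_1+\cdots+b_J$. Stage (ii) does not affect $R$. By \eqref{eq:exact} and Lemma~\ref{lem:amp}, it leaves $Q(S)\leq2$, $\hat Q(S)\geq K/2$ and the stated bounds on the cells $C_j$. The inequalities between $S$ and $R$ now follow from the choice of $J$ and $K$. Stage (iii) multiplies the masses of $S$ and $R$ by a common factor and affects nothing else.
\end{proof}

The likelihoods are constant on cells, so $\Delta_i$ and $\hat\Delta_i$ are too. Hence
\begin{equation}
\label{eq:rho}
\rho_i=\sum_C\frac{P_i(C)^2}{P_0(C)},\qquad\hat\rho_i=\sum_C\frac{\hat P_i(C)^2}{\hat P_0(C)}.
\end{equation}
In the examples below we work on the event of Lemma~\ref{lem:block}. By \eqref{eq:kernel}, one bounded kernel can supply the likelihoods for all $n$.

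\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}}
\label{A:lower}

Choose $a\in(\alpha,1)$ with $a<\alpha+\eps/2$, and then $\lambda\in(1,\varphi)$ with $\lambda^a>\varphi^\alpha$. Let $N=\lfloor an\rfloor$, so that $\lambda^N/\sqrt T\to\infty$. Put $\tau=r=a$ if $\gamma=1$, and $\tau=0$, $r=\eps/2$ if $\gamma<1$. Use the cells \eqref{eq:cells}, with no $B$ and with
\[ P_0(S)=(1-r)\beta,\qquad P_0(R)=(1-r)(1-\beta). \]
The data set is one block of total length $n$.

We claim that both $P_n$ and $\hat P_n$ give mass at most $\{\tau+o(1)\}/N$ to each $C_j$, and mass $1-\tau+o(1)$ to $S\cup R$. If $\gamma=1$, this holds because $Q_n=(n+1)P_n$, each $C_j$ has unnormalized mass at most $1+o(1)$, and $S\cup R$ has unnormalized mass $n-N+O(1)$. If $\gamma<1$, each $C_j$ has probability at most
\[ 2b_{J+N}\prod_{i\leq n}(1-w_i)\leq2\prod_{J+N<i\leq n}(1-w_i)=o(1/N), \]
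and the claim follows again.

Lemma~\ref{lem:block} now gives
\[ \hat P_n(S)-P_n(S)\geq(1-\tau)(1-2\eta)-o(1). \]
Since $\int_C\hat p_n=\{1+o(1)\}\hat P_n(C)$ uniformly over cells, integrating over $S$ and its complement gives $\int|\hat p_n-p_n|\geq2(1-\tau)(1-2\eta)-o(1)$. As $1-\tau\geq\psi(\alpha)-\eps/2$, both error bounds hold for small $\eta$.

In \eqref{eq:rho}, the cell $C_1$ contributes $O(n^{-1/2})$. Therefore, with $\Gamma=1/\beta+\eta^2/(1-\beta)\geq1$,
\[ \hat\rho_n\leq\frac{\tau^2}{r}+\frac{(1-\tau)^2}{1-r}\,\Gamma+o(1)\leq\frac{\Gamma}{1-\eps/2}+o(1). \]
For small $\eta$ and large $n$, this gives $1/\hat\rho_n\geq\beta-\eps$. Exchanging the roles of $S$ and $R$ gives $1/\rho_n\geq1-\beta-\eps$. This proves Theorem~\ref{thm:lower}.

The lower bound in Corollary~\ref{cor:exact} follows by taking $\beta$ and $\eps$ arbitrarily small. For the upper bounds, fix $\alpha'\in(0,\alpha)$ and let $i=\min(n,\lfloor\alpha'n\rfloor)$. Since $\nu_n=e^{-o(n)}$, Theorem~\ref{thm:upper} shows that $\delta=\sup_u|\log(\hat\Delta_i/\Delta_i)|$ tends to zero in probability, uniformly over problems with $\rho_n\leq\rho$. Because $\hat P_0(\hat\Delta_i)=1$,
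\[ |\hat P_i(A)-P_i(A)|\leq e^\delta-1+|\hat P_0(\Delta_i1_A)-P_0(\Delta_i1_A)|. \]
We have $\Delta_i\leq\Delta_n/\nu_n$, so the last term has second moment at most $\rho/(\nu_n^2T)\to0$. The left side is at most~1, so its expectation tends to zero uniformly. If $\alpha>1$, we may take $i=n$, and the limit is zero. If $\alpha<1$ and $\gamma=1$, then $P_n\geq\frac{i+1}{n+1}P_i$ and $\hat P_n\geq\frac{i+1}{n+1}\hat P_i$, whence
\[ |\hat P_n(A)-P_n(A)|\leq|\hat P_i(A)-P_i(A)|+\frac{n-i}{n+1}. \]
Letting $\alpha'\uparrow\alpha$ gives the bound $1-\alpha$. In the remaining case the bound $\psi(\alpha)=1$ is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:ess}}
\label{A:ess}

We will choose $r\in(0,1/4)$ small, then $D\geq2$ large, and then $\eta$ small. Let $n_1=\lfloor n/D\rfloor$, $N=\lfloor rn_1\rfloor$ and $n_0=n_1-2N$. Use the cells \eqref{eq:cells} with $P_0(S)=P_0(R)=r$ and $P_0(B)=1-3r$. The data are $n_0$ observations with likelihood $1_B$, then a block of length $2N$, and then $n-n_1$ observations with likelihood $1+1_R$. With $\lambda=3/2$ and $c=r/(2D)$, Lemma~\ref{lem:block} applies whenever $n^2\leq T\leq e^{cn}$.

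At time $n_1$, both PR and the filter give mass $1-2r+o(1)$ to $B$, mass $r+o(1)$ to $S\cup R$, and mass at most $\{1+o(1)\}/n_1$ to each $C_j$. For small $\eta$ and large $n$ we have $P_{n_1}(R)\geq r/2$ and $\hat P_{n_1}(R)\leq\eta$. By \eqref{eq:rho},
\[ \hat\rho_{n_1}\leq\frac{(1-2r)^2}{1-3r}+2r+o(1)\leq1+2r+o(1). \]
For $i\leq n_0$ we have $\hat\Delta_i\leq1/\hat P_0(B)$, so $\hat\rho_i\leq(1-3r)^{-1}+o(1)$. For $n_0\leq i\leq n_1$, monotonicity of $\hat Q_i$ gives $\hat\Delta_i\leq\frac{n_1+1}{n_0+1}\hat\Delta_{n_1}$, so $\hat\rho_i\leq(1+2r)/(1-2r)^2+o(1)$. The same bounds hold for $\rho_i$.

A step $i>n_1$ decreases the weights outside $R$, and multiplies those in $R$ by at most $1+w_i$. Since $\prod_{n_1<i\leq n}(1+w_i)=(n+2)/(n_1+2)\leq D$, for all $i>n_1$ we get
\[ \hat P_i(R)\leq\eta D,\qquad\hat\rho_i\leq\hat\rho_{n_1}+(\eta D)^2/r+o(1),\qquad\rho_i\leq\rho_{n_1}+1/r. \]
Over the same steps $P_i(R)$ increases, and
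\[ 1-P_i(R)=\{1-P_{i-1}(R)\}\Bigl\{1-\frac{w_iP_{i-1}(R)}{1+P_{i-1}(R)}\Bigr\}\leq\{1-P_{i-1}(R)\}\,e^{-rw_i/4}. \]
Thus $P_n(R)\geq1-D^{-r/4}-o(1)$. Choosing $r$, $D$ and $\eta$ in the stated order gives all the conclusions. \qed

\subsection{Proof of Theorem~\ref{thm:query}}
\label{A:query}

We combine Lemma~\ref{lem:amp} with the classical device of hiding a small bias in an integrand \citep{bakhvalov1959}. We may assume $\eps\leq1/6$. Take the example of Appendix~\ref{A:lower} with $\beta=1/2$, and put $\delta=1/\lceil n\varphi^{\alpha n}\rceil$. Split $C_1$ into $m$ equal pieces, where $m$ is a multiple of $2/\delta$. For $p\in\{1/2,1/2+\delta\}$, let $E$ be the union of $pm$ pieces chosen uniformly at random. In $f_1$, replace the term $A_11_{C_1}$ by $2A_11_E$, and change nothing else. The scale factors in \eqref{eq:kernel} do not depend on $E$ or $p$.

Every other likelihood vanishes on $C_1$. So, on the other cells, this change has the same effect on \eqref{eq:Q} as multiplying $Q_0(C_1)$ by $2p$. The total mass of $Q_n$ is unchanged. If $p=1/2$, exact PR is as before outside $C_1$. If $p=1/2+\delta$, then \eqref{eq:seed} holds with $\xi_1=\log(1+2\delta)$ and $\xi_j=0$ for $j\geq2$. In that case exact PR obeys the bounds on cell masses proved for the filter in Appendix~\ref{A:lower}. Hence $P_n(S)$ depends only on $p$, and its two values differ by at least $\psi(\alpha)-\eps$. In both cases $C_1$ contributes $O(n^{-1/2})$ to $\rho_n$, and the bounds of Appendix~\ref{A:lower} give $\rho_n\leq3$.

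An evaluation reveals at most whether one piece belongs to $E$. However the pieces are selected, the answers for new pieces are draws without replacement from an urn with proportion $p$. As $m\to\infty$, the first $T=\lfloor\varphi^{2\alpha n}\rfloor$ draws converge in total variation to independent Bernoulli($p$) variables. By Pinsker's inequality, the two limiting laws are at total variation distance at most $\delta\sqrt{2T}\leq\sqrt2/n$. So, for large $n$ and then large $m$, every test between the two values of $p$ has average error probability at least $1/2-\eps$. An estimate of $P_n(S)$ with error below $\{\psi(\alpha)-\eps\}/2$ identifies $p$. Averaging over $p$ and $E$ therefore yields a problem with the stated property. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}
\label{A:normal}

Start from either step-function example, built with $\eps/2$ in place of $\eps$, and fix $n$. Let $o_j$ and $e_j$ be the indicators that $j$ is odd and even. For $\omega>1$, assign distinct vectors in $\RR^7$ to the cells by
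\begin{gather*}
v(C_j)=(o_j,\,e_j,\,0,\,0,\,\omega^{-2j},\,o_j\omega^j,\,e_j\omega^j),\\
v(S)=(0,0,1,0,0,0,0),\qquad v(R)=(0,0,0,1,0,0,0),\qquad v(B)=0.
\end{gather*}
For each $i$, there is an affine function of $v$ that takes any prescribed values at $S$, $R$ and $B$, and whose value at $C_j$ is
\[ \begin{cases}\log A_i-\omega^{2(i-j)-1}-\omega^{j-i-1}&\text{if $j-i$ is even},\\ \log M-\omega^{2(i-j)-1}-\omega^{j-i-2L}&\text{if $j-i$ is odd}.\end{cases} \]
As $\omega\to\infty$, this tends to $\log A_i$ if $j=i$, to $\log M$ if $j-i\in\LL$, and to $-\infty$ otherwise. At $S$, $R$ and $B$, prescribe the value $\log f_i$, or $-\omega$ where $f_i=0$. The exponential of the affine function then converges to $f_i$ on every cell. The other likelihoods are constant on $\bigcup_jC_j$, so they are limits of the same kind, using only the first four coordinates.

Append an eighth coordinate to obtain points $u(C)\in\RR^8$ of equal norm. On these points $\nm_8(x\mid u,I_8)$ is proportional to $e^{x^\top u}$. Hence each of the exponentials above is proportional to the likelihood of some $x\in\RR^8$. Replace each cell $C$ by a small ball around $u(C)$, with the same initial mass spread uniformly. By taking $\omega$ large and then the radii small, we make the balls disjoint and the rescaled normal likelihoods uniformly as close as we wish to the step functions.

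The cell counts of the particles have the same law as before. On the event that $\hat P_0(C)\geq P_0(C)/2$ for every cell, all the normalizing constants of the step-function example are bounded below by a positive number that does not depend on $T$. By induction over the $n$ steps, we can therefore choose $\omega$ and the radii, independently of $T$, so that on this event every $\Delta_i$ and $\hat\Delta_i$ changes by at most $1/n$ on every cell. Then the probabilities, the $L_1$ error, $\rho_i$ and $\hat\rho_i$ all change by at most $2/n$, and the conclusions persist. \qed

\subsection{Proof of Theorem~\ref{thm:reorder}}
\label{A:reorder}

Choose $N\geq n^{2/3}$ with $\log T=o(N)$ and $N=o(n/\log n)$, and take $\lambda=3/2$. Use the cells \eqref{eq:cells} with $P_0(R)=r$, $P_0(S)=1-2r$ and no $B$, where $r$ is small. Let $f_1,\ldots,f_N$ be the likelihoods in stage (ii) of the block.

The sample space consists of $1,\ldots,N$, a symbol $*$, and the names of the cells. Set
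\[ k(i\mid u)=\frac{f_i(u)}{2A_i},\qquad k(*\mid u)=(1-n^{-1/2})1_{S\cup R}(u), \]
and give the remaining probability to the name of the cell containing $u$. Since $A_iQ_{i-1}(C_i)\geq3/4$ in \eqref{eq:f}, we have $1/A_i=O(1/N)$. So $\sum_ik(i\mid u)$ is $1/2+O(1/N)$ on each $C_j$, is $O(1/N)=o(n^{-1/2})$ on $S$, and is zero on $R$. The kernel is thus well defined for large $n$. Let $P^\star$ give mass $4(\log n)/n$ to each $C_j$ and the remaining mass $1-o(1)$ to $R$, uniformly within cells.

Generate each observation from a latent variable with law $P^\star$. Each value $i\leq N$ has probability at least $2(\log n)/n$, so it is absent from the sample with probability at most $n^{-2}$. By this and Chernoff's bound, the following all hold with probability tending to~1:
\begin{itemize}
\item every value $1,\ldots,N$ occurs;
\item no $C_j$ contains more than $12\log n$ latent variables;
\item the name of $R$ occurs at least $J$ times, and $*$ occurs $n-o(n)$ times.
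\end{itemize}
Place first $J$ copies of the name of $R$, then one copy each of $1,\ldots,N$, and then all copies of $*$. These form a block, to which Lemma~\ref{lem:block} applies. Place the other $o(n)$ observations last. They change every probability by $o(1)$, so
\[ P_n(R)\geq1-\eta-o(1),\qquad\hat P_n(R)\leq\eta+o(1). \]
Both $P_n$ and $P^\star$ are uniform on $R$, so the first two conclusions hold for small $\eta$.

An observation generated from $R$ has likelihood zero on every $C_j$. One generated from $C_{j'}$ has likelihood zero on $C_j$ unless $|j-j'|<2L$. Hence $\hat Q_n(C_j)=O(\log n)$, and these cells contribute
\[ O\bigl\{(N^2+n^{3/2})(\log n)^2/n^2\bigr\}=o(1) \]
to $\hat\rho_n$ in \eqref{eq:rho}. It follows that $\hat\rho_n\leq(1-2r)^{-1}+\eta^2/r+o(1)$. Taking $r$ and then $\eta$ small completes the proof. \qed

\end{document}
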